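# Adaptive Simultaneous Inference of Break Sizes in High-Dimensional Time Series: How Many Intervals Must Be Allowed to Miss?

Claude

*Autonomous unpublished manuscript*

We study confidence intervals for the sizes of a common break in $p$ time series of length $n$ with unknown smooth trends. Fewer than $k$ of the $p$ intervals may miss, with prescribed probability and uniformly over a large Hölder class. Their length is judged on a smaller class that is not known. For a known break date and dependent Gaussian noise with known, well-conditioned covariance, we determine the optimal length for every $1\le k\le p/10$ up to a factor $\log(ep/k)$. The result is sharp up to constants when the two classes are polynomially far apart, for instance when their radii are fixed, their exponents differ and $p$ is polynomial in $n$. One procedure attains these bounds for all the smaller classes up to a fixed order of smoothness.

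The number of misses at which unknown smoothness becomes free follows a staircase with infinitely many steps. Require coverage over Lipschitz trends, judge length over twice differentiable ones, and let $p$ run through the powers of $n$ beyond $n^{2/5}$. In the sense of exponents, the threshold is $\sqrt p\,n^{1/5}$, then $p^{2/3}$, then $\sqrt p\,n^{2/5}$, then $p^{7/11}$, and so on, approaching $p^{3/5}$. Up to logarithmic factors and an explicit discretization term, the upper bound also holds for independent series with finite-range serial dependence and unknown noise laws of bounded variance.

*MSC 2020 subject classifications:* Primary 62G15; secondary 62C20, 62M10.

*Keywords and phrases:* high-dimensional time series, break size, honest confidence intervals, adaptation, generalized familywise error, moment matching.

## 1. Introduction

Once a structural break has been found in a panel of time series, one wants to know how much each series moved. The answer depends on how smooth the trends are, because a steep stretch of trend next to the break date looks like part of the jump. This smoothness is rarely known.

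We work with the model of Chen, Wang and Wu [8], restricted to the neighborhood of one break:

$$Y_t=f(t/n)+\gamma\mathbf 1_{t>\tau}+\epsilon_t,\qquad t=1,\dots,n.\tag{1.1}$$

Here $f=(f_1,\dots,f_p)^\top$ is a vector of smooth trends, $\gamma\in\mathbb R^p$ holds the break sizes, and $\tau\in[n/3,2n/3]$ is an integer. Theorem 3 of [8] yields intervals that cover all of $\gamma_1,\dots,\gamma_p$ at once. It removes the bias by undersmoothing, so the intervals are of larger order than $n^{-1/3}$ however smooth the trends are. The simulations in [8] choose the bandwidth by cross-validation. We ask when a bandwidth chosen from the data can give intervals that are both valid and as short as the actual smoothness permits.

For one series this is impossible. An interval that is valid over a large smoothness class cannot be of shorter order on a smoother subclass; see Low [17], Cai and Low [4] and, for jumps, Armstrong and Kolesár [1]. One remedy removes troublesome functions from the model [9, 10]. Another weakens the notion of coverage. Confidence balls can adapt over a limited range [16, 19, 7], and so can bands that may fail on a small set [6]. Armstrong, Kolesár and Plagborg-Møller [2] obtain coverage on average over many parameters by estimating the second and fourth moments of the biases. The papers [2, 6] are the closest to ours in purpose. Later work on high-dimensional breaks, such as [3, 15], concentrates on detection and dating.

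Coverage on average does not serve the setting of [8], where a break may affect only a small share of the series. Intervals that are right for 95% of the panel may be wrong for every series that broke. We therefore require that fewer than $k$ intervals miss, as in Romano and Wolf [20]. The case $k=1$ is the requirement of [8], and $k\asymp p$ resembles coverage on average. Our subject is the whole range between them, for which we know of no earlier determination of the optimal length.

The mechanism is as follows. Suppose that $k$ trends contain a ramp of width $h$ at the break date, too small to be seen in any single series. The ramps may still show in the $m$th cross-sectional moment of a local contrast. That moment is disturbed by sampling noise and by the ordinary smoothing bias of all the other series. When $k>\sqrt p$, low orders $m$ resist the noise better, and high orders resist the bias better. Each even order thus protects one band of widths $h$. Consecutive bands may leave gaps, and we prove that no other method fills them.

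The contributions are these.

(i) Under Gaussian noise with known, well-conditioned covariance, we give an explicit lower bound on the length of any valid intervals, for all $k\le p/10$ (Theorem 1).

(ii) We construct intervals that attain it within a factor $\log(ep/k)$, and within a constant when the two smoothness classes are polynomially far apart (Theorem 2).

(iii) In the polynomial regime, and when discretization is negligible, we obtain the full phase diagram. There is no gain from smoothness below $k=\sqrt p$, a partial gain above it, and the full gain only above a staircase (Theorem 3).

(iv) With an additional discretization term, we extend the upper bound to an estimated break date, provided one jump is visible (Corollary 1). With such a term and logarithmic factors, we extend it to independent series with unknown, heavy-tailed, finitely dependent noise (Theorem 4).

Several tools are borrowed. Comparing estimates across bandwidths is Lepski's idea [13]. Unbiased polynomial estimation and priors with matching moments come from Lepski, Nemirovski and Spokoiny [14] and Cai and Low [5]. At a single bandwidth our problem is a relative of tolerant testing; see Kania, Manole, Wasserman and Balakrishnan [12] and the work of Ingster discussed there.

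Section 2 describes the procedure, Section 3 states the theorems, and Section 4 works out two examples. The proofs are in the appendices.

## 2. Model and estimation

For $x\in\mathbb R^p$, let $|x|_m$ be the $\ell_m$ norm and let $\|x\|_{(k)}$ be the average of the $k$ largest $|x_j|$. The latter is a norm, and

$$\|x\|_{(k)}\le \min\{|x|_\infty,\ k^{-1/m}|x|_m\}.\tag{2.1}$$

The letter $m$ always denotes a positive **even** integer. Throughout, $1\le k\le p/10$, and

$$\lambda=\log(ep/k),\quad \bar m=2\lceil\lambda\rceil,\quad \sigma(h)=(nh)^{-1/2},\quad \varsigma_m(h)=\sqrt m\,(\sqrt p/k)^{1/m}\sigma(h).$$

The Hölder class $\mathcal C(\alpha,M)$ consists of the functions on $[0,1]$ with $|f^{(r)}(u)-f^{(r)}(v)|\le M|u-v|^{\alpha-r}$, where $r=\lceil\alpha\rceil-1$. Fix $\alpha>0$, an integer $D\ge\alpha$ and a level $a\in(0,1/4]$, and let $n\ge4D$. The model $\Theta$ contains all $(f,\gamma)$ with every $f_j\in\mathcal C(\alpha,M)$. For $\beta\in[\alpha,D]$ and $L>0$, the submodel $\Theta(\beta,L)\subset\Theta$ requires in addition that every $f_j\in\mathcal C(\beta,L)$. The pair $(\alpha,M)$ is known and $(\beta,L)$ is not.

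Intervals $I_1,\dots,I_p$, possibly randomized, are called *honest* if

$$\sup_{(f,\gamma)\in\Theta}\mathbb P\big(\#\{j:\gamma_j\notin I_j\}\ge k\big)\le a.\tag{2.2}$$

The quantity of interest is

$$\mathcal L(\beta,L)=\inf_{\text{honest }I}\ \sup_{(f,\gamma)\in\Theta(\beta,L)}\mathbb E\,\frac1p\sum_{j=1}^p|I_j|.$$

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\alpha,D,a$ and on the constant $c_\sigma$ or $B$ of Section 3. In particular they do not depend on $n,p,k,M,L$. The date $\tau$ is known except in Section 2.4 and Corollary 1.

### 2.1. Jump estimates at several bandwidths

Let $h_0=D/n$ and $\mathcal H=\{2^ih_0: i\ge0,\ 2^ih_0\le1/4\}$. For $h\in\mathcal H$, take the local polynomial weights $w_1,\dots,w_{nh}$ of Lemma 1 with offset zero, and put

$$\hat\gamma(h)=\sum_{i=1}^{nh}w_i\,(Y_{\tau+i}-Y_{\tau+1-i}),\qquad b(h)=\mathbb E\hat\gamma(h)-\gamma.\tag{2.3}$$

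For $h>h_0$, let $X(h)=\hat\gamma(h)-\hat\gamma(h/2)$ and $d(h)=\mathbb EX(h)$. With sums over $g\in\mathcal H$,

$$b(h)=b(h_0)+\sum_{h_0<g\le h}d(g).\tag{2.4}$$

### 2.2. Bounding the bias from the data

Let $H_m(x;v)=\mathbb E(x+\mathrm i\sqrt v Z)^m$, with $Z\sim N(0,1)$, be the Hermite polynomial with variance parameter $v$.

**Step 1.** For $h>h_0$ and $m\le\bar m$, compute $U_m(h)=\sum_jH_m\big(X_j(h);\operatorname{Var}X_j(h)\big)$. Under Gaussian noise this is unbiased for $|d(h)|_m^m$. Set $\hat t(h_0)=Mh_0^\alpha$ and

$$\hat t(h)=Mh^\alpha\wedge\min_{m\le\bar m}\big\{|U_m(h)/k|^{1/m}+\varsigma_m(h)\big\}.\tag{2.5}$$

**Step 2.** Compute $\hat r=\min_{h\in\mathcal H}\big\{\sqrt\lambda\,\sigma(h)+\sum_{g\le h}\hat t(g)\big\}$.

**Step 3.** Let $\hat h$ be the smallest $h\in\mathcal H$ with $\sqrt\lambda\,\sigma(h)\le K_1\hat r$. Report

$$I_j=[\hat\gamma_j(\hat h)-K_2\hat r,\ \hat\gamma_j(\hat h)+K_2\hat r].$$

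The constants $K_1,K_2\ge1$ are fixed in Lemma 3.

### 2.3. Unknown noise distribution

Suppose the noise law is unknown but its serial dependence has range at most $B$. Let $G$ be the smallest power of two with $G\ge\bar m(B+1)$. For $l=1,\dots,\bar m$, the $l$th subsample consists of the times $\tau+1+(l-1)(B+1)+iG$, $i\in\mathbb Z$.

Replace $h_0$ by $DG/n$, and hence shorten $\mathcal H$. Apply (2.3) to each subsample, using $nh/G$ points on either side of the break. This gives $\hat\gamma^{(l)}(h)$ and $X^{(l)}(h)$. Put

$$\Delta=\lambda^2(p/k)^{1/2}Mn^{-(\alpha\wedge1)}.$$

In Step 1, use $U_m(h)=\sum_j\prod_{l=1}^mX^{(l)}_j(h)$, set $\hat t(h_0)=\Delta$, and replace $\varsigma_m(h)$ by $\lambda^{3/2}\varsigma_m(h)+\Delta$. In Step 3, let $\hat\gamma_j(h)$ be the median of $\hat\gamma^{(1)}_j(h),\dots,\hat\gamma_j^{(\bar m)}(h)$. This is the median-of-means device of [18].

### 2.4. Unknown break date

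Choose a window $Q\le n/50$ with $Q/n\in\mathcal H$. As in the first stage of [8], evaluate (2.3) with $h=Q/n$ at every candidate date in $[n/3,2n/3]$, and let $\hat\tau$ maximize its sup norm. Round $\hat\tau$ to the nearest multiple $\tilde\tau$ of $Q$. Then run Steps 1–3 at $\tilde\tau$ with $h_0=Q/n$. In (2.3), skip the $2Q$ observations on each side of $\tilde\tau$ and use the weights of Lemma 1 with offset $2Q$.

## 3. Main theorems

We use one of two conditions on the noise. In both, a known upper bound on the noise level has been scaled to one.

**Assumption 3.1** (Gaussian noise). *The vector $(\epsilon_1^\top,\dots,\epsilon_n^\top)^\top$ is centered Gaussian with known covariance $\Gamma$, and $c_\sigma^2I\preceq\Gamma\preceq I$ for some $c_\sigma>0$.*

**Assumption 3.2** (Unknown noise). *The $p$ noise series are independent, with $\mathbb E\epsilon_{t,j}=0$ and $\mathbb E\epsilon_{t,j}^2\le1$. For a known integer $B\ge0$ and all $s,j$, the families $(\epsilon_{t,j})_{t\le s}$ and $(\epsilon_{t,j})_{t>s+B}$ are independent.*

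**Example 1.** The moving average $\epsilon_t=\sum_{i\ge0}A_i\eta_{t-i}$ of [8] satisfies Assumption 3.1 if its coefficients are known, its innovations are standard Gaussian, and $c_\sigma^2I\preceq A(z)A(z)^*\preceq I$ for $|z|=1$, where $A(z)=\sum_iA_iz^i$. Both serial and cross-sectional dependence are allowed, but pervasive factors are not. The procedure uses only the autocovariances of the individual series.

The optimal length is described by

$$T_m(h)=(p/k)^{1/m}Lh^\beta+\varsigma_m(h),\qquad T(h)=\min_{m=2,4,6,\dots}T_m(h),\tag{3.1}$$

$$R=Mn^{-\alpha}+\sqrt{\lambda/n}+\max_{1/n\le h\le1}\min\big\{Mh^\alpha,\ T(h),\ \sqrt\lambda\,\sigma(h)\big\}.\tag{3.2}$$

The three entries of the minimum are three limits on the height of a hidden ramp of width $h$. It must lie in the model, escape every pooled moment, and escape inspection of its own series. We also define

$$h_\beta=\Big(\frac{\lambda}{nL^2}\Big)^{1/(2\beta+1)},\qquad \rho=Lh_\beta^\beta=\sqrt\lambda\,\sigma(h_\beta),\qquad N=\Big(\frac{Mh_\beta^\alpha}{\rho}\Big)^{1/\alpha}.$$

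When $1/n\le h_\beta\le1$, the number $\rho$ is the optimal order of length for a statistician who knows $(\beta,L)$. Indeed $R\asymp\rho$ if $(\alpha,M)=(\beta,L)$, and a fixed bandwidth near $h_\beta$ attains it. The number $N$ measures the distance between the two classes: ramps of height $\rho$ can be $N$ times narrower in $\Theta$ than in $\mathcal C(\beta,L)$.

**Theorem 1** (Lower bound). *Under Assumption 3.1, $\mathcal L(\beta,L)\gtrsim R$ for all $\beta\in[\alpha,D]$ and $L>0$.*

**Theorem 2** (Adaptive intervals). *Under Assumption 3.1, the intervals of Section 2.2 are honest. For all $\beta\in[\alpha,D]$ and $L>0$, their common length satisfies the following.*

*(i) $\sup_{\Theta(\beta,L)}\mathbb E|I_1|\lesssim\lambda R$.*

*(ii) Suppose that for some $\eta>0$,*

$$1/n\le h_\beta\le1\quad\text{and}\quad N\ge(p/k)^\eta.\tag{3.3}$$

*Then $\sup_{\Theta(\beta,L)}\mathbb E|I_1|\lesssim R$ and hence $\mathcal L(\beta,L)\asymp R$, with constants that also depend on $\eta$.*

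**Remark 1.** If $\alpha<\beta$, $M$ and $L$ are fixed and $p\le n^A$, then (3.3) holds for large $n$ with a fixed $\eta$. If $k\asymp p$, part (i) is already sharp. In that corner $m=2$ suffices, and the rate parallels the theory of confidence balls [19]. When (3.3) fails and $k=o(p)$, we do not close the gap of $\lambda$.

The next theorem says when the length $\rho$ is attainable. Let

$$\kappa_r=\frac{(\beta+1)r+1}{(2\beta+1)r+1},\qquad \kappa^*(\nu)=\min_{r=1,2,\dots}\max\Big\{\frac12+r\nu,\ \kappa_r\Big\}.\tag{3.4}$$

**Theorem 3** (The staircase). *Let Assumption 3.1 hold, fix $\alpha\le\beta\le D$, and let $p\to\infty$. Suppose that $k=p^{\kappa+o(1)}$ and $N=p^{\nu+o(1)}$, where $\kappa\in[0,1]$ and $\nu>0$. Suppose also that $h_\beta\le1$ and $Mn^{-\alpha}\le\rho$. Then $\mathcal L(\beta,L)=\rho\,p^{E+o(1)}$, where*

$$E=\max_{0\le y\le\nu}\min\Big\{\alpha(\nu-y),\ \inf_m\max\Big(\frac{1-\kappa}m-\beta y,\ \frac y2-\frac{\kappa-1/2}m\Big)\Big\}.\tag{3.5}$$

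*In particular:*

*(i) If $\kappa<1/2$, then $\mathcal L(\beta,L)\asymp\rho N^{\alpha/(2\alpha+1)}=M^{1/(2\alpha+1)}(\lambda/n)^{\alpha/(2\alpha+1)}$. This is the rate of the large class.*

*(ii) If $1/2<\kappa<\kappa^*(\nu)$, then $0<E<\alpha\nu/(2\alpha+1)$.*

*(iii) If $\kappa>\kappa^*(\nu)$, then $\mathcal L(\beta,L)\asymp\rho$.*

**Remark 2.** For each $r\ge1$, the function $\kappa^*$ equals $\kappa_r$ on the interval $[(\kappa_r-\frac12)/(r+1),\ (\kappa_r-\frac12)/r]$. It therefore has infinitely many flat steps. As $\nu\downarrow0$ it decreases to $(\beta+1)/(2\beta+1)$, which exceeds $1/2$. Thus even a small polynomial distance between the classes forces more than $p^{(\beta+1)/(2\beta+1)}$ permitted misses for full adaptation.

**Theorem 4** (Heavy tails). *Let $DG\le n/4$. The intervals of Section 2.3 are honest under every noise law satisfying Assumption 3.2. Uniformly over these laws, and for all $\beta\in[\alpha,D]$ and $L>0$,*

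$$\sup_{\Theta(\beta,L)}\mathbb E|I_1|\lesssim\lambda^{5/2}R+\Delta\log n.$$

Gaussian white noise satisfies both assumptions. By Theorem 1, this bound is therefore optimal up to logarithmic factors whenever $(p/k)^{1/2}Mn^{-(\alpha\wedge1)}\lesssim R$.

**Corollary 1** (Estimated date). *Let Assumption 3.1 hold, let $(f,\gamma)\in\Theta$, and suppose that*

$$|\gamma|_\infty>2c_w\Big\{M(Q/n)^\alpha+\sqrt{2\log(2np/a)/Q}\Big\},\tag{3.6}$$

*with $c_w$ from Lemma 1. Then the event $\Omega=\{|\hat\tau-\tau|<Q\}$ has probability at least $1-a$. The intervals of Section 2.4 have $k$ or more misses with probability at most $4a$. On $\Theta(\beta,L)$, the upper bounds of Theorem 2 hold for $\mathbb E(|I_1|\mathbf 1_\Omega)$ after $M(Q/n)^\alpha$ is added to their right-hand sides.*

## 4. Application to twice differentiable trends

Take $\beta=2$, the smoothness assumed in [8]. Then $\kappa_r=2/3,\ 7/11,\ 5/8,\dots$, with limit $3/5$.

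First require coverage over Lipschitz trends, with $M$ and $L$ fixed and $p=n^A$. Then $\rho\asymp(\lambda/n)^{2/5}$ and $\nu=1/(5A)$. Table 1 evaluates (3.4).

*Table 1. Threshold in $k$, in the sense of exponents, for intervals of length $(\lambda/n)^{2/5}$.*

| Range of $A$ | Threshold |
|---|---|
| $0<A<2/5$ | no $k\le p/10$ suffices |
| $2/5<A\le6/5$ | $\sqrt p\,n^{1/5}$ |
| $6/5\le A\le12/5$ | $p^{2/3}$ |
| $12/5\le A\le44/15$ | $\sqrt p\,n^{2/5}$ |
| $44/15\le A\le22/5$ | $p^{7/11}$ |

By Theorem 4, the same exponents apply under Assumption 3.2 whenever $p/k\le n^{6/5}$.

Next let $\alpha=\beta=2$, so that only the bound on the curvature is uncertain. Take $L=1$ and $M=p^{2\nu}\le n^{8/5}$, so that $N=p^\nu$. If the curvature is overstated by a factor between $p^{1/6}$ and $p^{1/3}$, the threshold is $p^{2/3}$ throughout that range.

These are statements about rates. The constants $K_1,K_2$ supplied by the proofs are conservative, and we have not calibrated them numerically.

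# Supplementary material

## Appendix A: Some useful lemmas

**Lemma 1** (Weights). *For integers $\ell\ge D$ and $0\le o\le2\ell$ (the offset), there are weights with $|w_i|\lesssim1/\ell$ and $\sum_{i=1}^\ell w_iP(o+i-\frac12)=P(0)$ for every polynomial $P$ of degree below $D$. Consequently there is $c_w\ge1$, depending only on $D$, with two properties.*

*(i) If $f_j\in\mathcal C(\beta,L)$ and $0<\beta\le D$, then $|b_j(h)|$ and $|d_j(h)|$ are at most $c_wLh^\beta$.*

*(ii) As linear forms in the data, $\hat\gamma_j(h)$ and $X_j(h)$ have coefficient vectors of Euclidean norm at most $c_w\sigma(h)$.*

*Proof.* Let $v(x)=(1,x,\dots,x^{D-1})^\top$, $x_i=(i-\frac12)/\ell$ and $W_\ell=\ell^{-1}\sum_iv(x_i)v(x_i)^\top$. Each $W_\ell$ is nonsingular, and $W_\ell$ converges to the nonsingular Hilbert matrix. So the inverses are uniformly bounded. Take $w_i=\ell^{-1}v(-o/\ell)^\top W_\ell^{-1}v(x_i)$. This gives the first claim and (ii).

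For (i), expand $f_j$ at the midpoint between the two windows. The Taylor polynomial has degree below $D$ and cancels in (2.3). The remainder is at most $L(3h)^\beta$, and $\sum_i|w_i|\lesssim1$. ∎

**Lemma 2** (Pooled Hermite statistics). *Let $X\sim N(d,V)$ in $\mathbb R^p$ with $V\preceq s^2I$. Put $U=\sum_jH_m(X_j;V_{jj})$ and $z=\sqrt m\,p^{1/(2m)}s$.*

*(i) $\mathbb E|U|^{1/m}\le C(|d|_m+z)$ for an absolute constant $C$.*

*(ii) For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that $\mathbb P\{|d|_m>C_\eta(|U|^{1/m}+z)\}\le\eta^m$.*

*Proof.* Take $s=1$ and $\xi=X-d$. Fix $K\ge8$, and call $j$ small if $|d_j|\le K\sqrt m$ and large otherwise. Write $U=U'+U''$ for the two partial sums.

We use the standard identities

$$H_m(d_j+\xi_j;V_{jj})=\sum_{r=0}^m\binom mr d_j^{m-r}H_r(\xi_j;V_{jj}),\qquad \mathbb EH_r(\xi_i;V_{ii})H_{r'}(\xi_j;V_{jj})=\mathbf 1_{r=r'}\,r!\,V_{ij}^r.$$

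The matrix $(V_{ij}^r)$ is a principal submatrix of $V^{\otimes r}$, so its operator norm is at most one. Hence $\mathbb EU'=\sum_{\rm small}d_j^m$, and

$$\operatorname{Var}U'\le p\sum_{r=1}^m\binom mr^2m^r(K^2m)^{m-r}\le(2Kz)^{2m}.\tag{A.1}$$

For $v\le1$, the polynomial $H_m(\cdot\,;v)$ is monic and has all its roots in $[-2\sqrt m,2\sqrt m]$. For large $j$ this gives $\mathbb E|H_m(X_j;V_{jj})|\le(|d_j|+3\sqrt m)^m\le(2d_j)^m$. With $K=8$, (A.1) and Jensen's inequality now prove (i).

For (ii), call a large $j$ bad if $|\xi_j|>|d_j|/4$. This has probability at most $2e^{-K^2m/32}$. If $j$ is large and not bad, then $H_m(X_j;V_{jj})\ge(|X_j|-2\sqrt m)^m\ge(d_j/2)^m$. If it is bad, we still have $H_m(X_j;V_{jj})\ge-(4\sqrt m)^m\ge-(d_j/2)^m$.

By Markov's inequality, the bad indices carry at most a quarter of $\sum_{\rm large}d_j^m$, except with probability $8e^{-K^2m/32}$. In that case $U''\ge2^{-m-1}\sum_{\rm large}d_j^m$. By (A.1), $U'\ge\sum_{\rm small}d_j^m-(2K^2z)^m$, except with probability $K^{-2m}$. Together these give $|d|_m^m\le2^{m+1}\{|U|+(2K^2z)^m\}$. Choose $K$ so that the two exceptional probabilities sum to at most $\eta^m$ for all $m$. ∎

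**Lemma 3** (Calibration). *Let $\hat t(g)\ge0$ and $\hat\gamma(h)$ be statistics, and let $t(g)\ge0$ and $b(h)$ be deterministic. Suppose that for every $\eta>0$ there is $C_\eta\ge1$ such that, for all $g,h\in\mathcal H$ and all $j$:*

*(a) $\|b(h)\|_{(k)}\lesssim\sum_{g\le h}t(g)$;*

*(b) $\mathbb E\hat t(g)\lesssim t(g)$ and $\mathbb P\{t(g)>C_\eta\hat t(g)\}\le\eta$;*

*(c) $\mathbb P\big\{|\hat\gamma_j(h)-\gamma_j-b_j(h)|>C_\eta(\sqrt\lambda\,\sigma(h)+t(h_0))\big\}\le\eta k/p$.*

*Put $r=\min_h\{\sqrt\lambda\,\sigma(h)+\sum_{g\le h}t(g)\}$. Then $\mathbb E\hat r\lesssim r$. Moreover, there are $K_1,K_2$, depending only on $a$ and the constants in (a)–(c), such that Steps 2–3 give $k$ or more misses with probability at most $a$.*

*Proof.* Let $h^\circ$ attain the minimum in $r$. Evaluating Step 2 at $h^\circ$ and using (b) gives $\mathbb E\hat r\lesssim r$.

For a lower bound on $\hat r$, let $h_1$ be the smallest $h\in\mathcal H$ with $\sqrt\lambda\,\sigma(h)\le r/2$. If there is none, then $\hat r\ge r/2$. Otherwise $\sum_{g\le h_1}t(g)\ge r/2$. By Markov's inequality, the indices with $t(g)>C_\eta\hat t(g)$ carry at most half of this sum, except with probability $2\eta$. In that case $\sum_{g\le h_1}\hat t(g)\ge r/(4C_\eta)$. Considering $h<h_1$ and $h\ge h_1$ in Step 2, we obtain $\hat r\ge r/(4C_\eta)$. Thus, for $K_1$ large,

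$$\mathbb P(r\le K_1\hat r\le K_1^2r)\ge1-a/2.$$

On this event $\hat h\le h^\circ$, so (a) gives $\|b(\hat h)\|_{(k)}\le Cr$. Fewer than $k/2$ coordinates of $b(\hat h)$ then exceed $2Cr$ in absolute value. On the same event, $\hat h$ lies in a deterministic set of at most $2+4\log_2K_1$ bandwidths.

For each bandwidth in that set, the event in (c) occurs for $k/2$ or more coordinates with probability at most $2\eta$. Choose a new $\eta$ so that these probabilities sum to at most $a/2$. Since $\sqrt\lambda\,\sigma(\hat h)\le K_1\hat r$ and $t(h_0)\le r\le K_1\hat r$, the choice $K_2=2K_1(C+C_\eta)$ works. ∎

## Appendix B: Proof of the lower bound

**Lemma 4** (A sequence model). *Let $X_j=x_j+s\xi_j$, $j\le p$, with independent standard normal $\xi_j$, and let $A_0,A_1>0$. Suppose that possibly randomized intervals for the $x_j$ have $k$ or more misses with probability at most $1/4$ whenever $|x|_\infty\le A_1$. Then, for an absolute constant $c>0$,*

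$$\sup_{|x|_\infty\le A_0\wedge A_1}\mathbb E\,\frac1p\sum_j|I_j|\ \ge\ c\min\{A_1,\ s\sqrt\lambda,\ T_*\},$$

*where $T_*=\min_m\{(p/k)^{1/m}A_0+\sqrt m(\sqrt p/k)^{1/m}s\}$.*

*Proof.* Take $s=1$. For a small absolute constant $c_0<1/2$, put

$$\theta=c_0\min\{A_1,\sqrt\lambda,T_*\},\qquad q=\tfrac94\,(k/p)\,e^{12\theta^2}.$$

Since $k/p\le1/10$ and $\theta^2\le c_0^2\lambda$, we have $q\le0.225(10e)^{12c_0^2}\le1/4$ for small $c_0$. Write $\delta_x$ for a point mass, and let $\mu_\theta=(\delta_\theta+\delta_{-\theta})/2$.

*Step 1: the priors.* We shall choose a symmetric signed measure $\mu=\mu_+-\mu_-$ of total mass one. It will be supported on $\{|x|\le A_0\wedge\theta\}$, and its total variation will satisfy $q\|\mu\|\le1/2$. Given such a measure, set

$$\pi_0=(1-q\|\mu_+\|)\delta_0+q\mu_+,\qquad \pi_1=(1-q\|\mu_+\|)\delta_0+q\mu_-+q\mu_\theta.$$

These are probability measures with mass at least $1/2$ at zero, and $\pi_1-\pi_0=q(\mu_\theta-\mu)$.

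If $\theta\le A_0$, take $\mu=\mu_\theta$. Then $\pi_0=\pi_1$, and Step 2 is not needed.

If $\theta>A_0$, let $m$ be the smallest even integer with $(p/k)^{1/m}A_0<\theta/(2c_0)$. Since $T_*\ge\theta/c_0$,

$$\theta\le2c_0\sqrt i\,(\sqrt p/k)^{1/i}\qquad\text{for all even }i\ge m.\tag{B.1}$$

If $m=2$ or $\theta^2\ge m$, take $\mu=\delta_0$ and put $m'=2$.

Otherwise $m\ge4$ and $\theta^2<m$; put $m'=m$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $m-2$ satisfies

$$|P(\pm\theta)|\le(2\theta/A_0)^{m-2}\sup_{|x|\le A_0}|P(x)|.$$

The Hahn–Banach and Riesz theorems, followed by symmetrization, give a symmetric $\mu$ on $[-A_0,A_0]$ with $\|\mu\|\le(2\theta/A_0)^{m-2}$ whose moments of orders $0,\dots,m-2$ equal those of $\mu_\theta$. Minimality of $m$ gives $(\theta/A_0)^{m-2}\le(2c_0)^{m-2}p/k$. As $\theta^2<2(m-2)$, we obtain $q\|\mu\|\le\frac94(4e^{24}c_0)^{m-2}\le\frac12$ for small $c_0$.

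*Step 2: the mixtures are close.* The moments of $\pi_0$ and $\pi_1$ agree at all odd orders and at all orders below $m'$. At an even order $i\ge m'$ they differ by at most $q(2\theta)^i$, because $A_0<\theta$.

Let $\phi$ be the standard normal density and $\phi_l=\pi_l*\phi$. Since $\phi_0\ge\phi/2$, the Hermite expansion of $(\phi_1-\phi_0)/\phi$ gives

$$\chi^2(\phi_1,\phi_0)\le2\int\frac{(\phi_1-\phi_0)^2}\phi\le2q^2\sum_{i\ge m',\ i\text{ even}}\frac{(4\theta^2)^i}{i!}.$$

Use $e^{24\theta^2}\le2\cosh(24\theta^2)$ and multiply the two series. This gives

$$p\,\chi^2(\phi_1,\phi_0)\le21\sum_{i\ge m',\ i\text{ even}}\frac{k^2}p\,\frac{(28\theta^2)^i}{i!}.$$

By (B.1) and $i!\ge(i/e)^i$, each summand with $i\ge m$ is at most $(112ec_0^2)^i$. Summands with $i<m$ occur only if $\theta^2\ge m$. Each of them is then at most half the next, so their total is at most the summand with $i=m$. Thus $p\chi^2$ is as small as we please when $c_0$ is small.

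Let $\mathbb P_l$ be the joint law under the prior $\pi_l^{\otimes p}$. The $\chi^2$ divergence between the two laws of $X$ is $(1+\chi^2)^p-1$. We may therefore assume that their total variation distance is at most $0.1$.

*Step 3: short intervals miss too often.* Work under $\mathbb P_1$. Given $X$ and any auxiliary randomness, the $x_j$ are independent.

Call $j$ typical if $|X_j|\le2+\theta$. For typical $j$ we have $\phi_1(X_j)/\phi(X_j)\le e^{2\theta+\theta^2}$. Hence both $\{x_j=0\}$ and $\{|x_j|=\theta\}$ have posterior probability at least

$$q\,e^{-2\theta-3\theta^2/2}\ge q\,e^{-0.1-12\theta^2}\ge2k/p.$$

An interval shorter than $\theta$ excludes either $0$ or both of $\pm\theta$. So a short interval at a typical index misses with posterior probability at least $2k/p$.

Each index is atypical with probability at most $\mathbb P(|\xi_j|>2)<0.046$. By Markov's inequality, at least $3p/4$ indices are typical, except with probability $0.184$.

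Let $F$ be the event that at least $3p/4$ intervals are shorter than $\theta$. When both events occur, at least $p'=\lceil p/2\rceil$ indices are typical and have short intervals. The conditional number of misses then dominates a $\mathrm{Bin}(p',k/p')$ variable. A binomial variable with integer mean has that mean as its median [11]. So there are $k$ or more misses with conditional probability at least $1/2$.

The coverage assumption now gives $\mathbb P_1(F)\le1/2+0.184$, and hence $\mathbb P_0(F)<0.8$. Off $F$, the average length is at least $\theta/4$. Its expectation under $\mathbb P_0$ is therefore at least $\theta/20$. ∎

**Proof of Theorem 1.** Fix a $C^\infty$ function $\Lambda:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For $h\in[1/n,1]$, consider

$$\gamma_j=x_j,\qquad f_j(u)=-x_j\Lambda\big((u-\tau/n)/h\big).$$

There is $c>0$, depending only on $D$, such that this parameter lies in $\Theta$ when $|x|_\infty\le A_1:=cMh^\alpha$. It lies in $\Theta(\beta,L)$ when also $|x|_\infty\le A_0:=cLh^\beta$. The mean of series $j$ is $x_jg$, where

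$$g_t=\mathbf 1_{t>\tau}\big\{1-\Lambda\big((t-\tau)/(nh)\big)\big\},\qquad |g|_2^2\le nh.$$

Suppose $s|g|_2\le c_\sigma$. Then $\Gamma-s^2(gg^\top\otimes I_p)$ is positive semidefinite. Given $X$ from Lemma 4, add to $g\otimes X$ an independent centered Gaussian vector with this covariance. The result has the law of $Y$. Honest intervals therefore yield intervals to which Lemma 4 applies.

The choice $s=c_\sigma\sigma(h)$ gives $\mathcal L\gtrsim\min\{Mh^\alpha,T(h),\sqrt\lambda\,\sigma(h)\}$. For $h=1/n$ we have $g=0$, so we may let $s\to\infty$ and obtain $\mathcal L\gtrsim Mn^{-\alpha}$. Finally take $f=0$, $g_t=\mathbf 1_{t>\tau}$, $s=c_\sigma/\sqrt n$ and $A_0=A_1=\sqrt{\lambda/n}$. This gives $\mathcal L\gtrsim\sqrt{\lambda/n}$. ∎

## Appendix C: Proof of coverage and length

Put $\psi(g)=Mg^\alpha\wedge T(g)$ and

$$S=Mh_0^\alpha+\min_{h\in\mathcal H}\Big\{\sqrt\lambda\,\sigma(h)+\sum_{h_0<g\le h}\psi(g)\Big\}.$$

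**Lemma 5** (From the sum to the maximum). *We have $S\lesssim\lambda R$. Under (3.3), $S\lesssim R$ with a constant that also depends on $\eta$.*

*Proof.* Let $h_*$ be the smallest $h\in\mathcal H$ with $\sqrt\lambda\,\sigma(h)\le3R$. It exists because $\max\mathcal H>1/8$. If $h_*=h_0$, then $S\lesssim R$.

Otherwise $\sqrt\lambda\,\sigma(h_*)>R$, so (3.2) gives $\psi(g)\le R$ for all real $g\in[1/n,h_*]$. Put $g_*=(R/M)^{1/\alpha}\ge1/n$. The terms with $g\le g_*$ are dominated by a geometric series of sum $O(R)$. Moreover,

$$T(g)\le R\qquad\text{for all real }g\in(g_*,h_*].\tag{C.1}$$

It remains to bound $\sum_{g\in\mathcal G}T(g)$, where $\mathcal G=\mathcal H\cap(g_*,h_*]$ may be assumed nonempty. Both terms of $T_m$ are geometric along $\mathcal H$. Hence, uniformly in $m$,

$$\sum_{g\in\mathcal H:\ T_m(g)\le2R}T_m(g)\lesssim R.\tag{C.2}$$

*The general bound.* If $k<\sqrt p$, then $\sigma(g)\le T(g)\le R<\sqrt\lambda\,\sigma(h_*)$ on $\mathcal G$. So $\mathcal G$ has at most $1+\log_2\lambda$ points.

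If $k\ge\sqrt p$, then $\varsigma_2\le\varsigma_m$ for all $m$. So (C.1) gives $\varsigma_2(g)\le R$ on $\mathcal G$, and also $Lh_*^\beta\le R$. Thus $T_2(g)\le2R$ for $g\in\mathcal G$ with $g\le h_*(k/p)^{1/(2\beta)}$, and (C.2) handles these points. Only $O(\lambda)$ points remain, each contributing at most $R$.

*The sharp bound.* Assume (3.3). By the general bound, we may suppose that $\lambda$ exceeds any given constant. Taking $h=h_\beta$ in (3.2) shows that $R\ge\rho$, and hence $h_*<h_\beta$.

We first claim that, for each fixed $c>0$,

$$\sum_{g\in\mathcal G:\ Lg^\beta\le e^{-c\lambda}R}T(g)=O(R).\tag{C.3}$$

For such $g$ and for $m\ge1/c$, the first term of $T_m(g)$ is at most $R$. Let $m^\dagger$ minimize $\sqrt m(\sqrt p/k)^{1/m}$ over $m\ge1/c$. By (C.1), either $T_m(g)\le R$ for some $m<1/c$, or $T_{m^\dagger}(g)\le2R$. Applying (C.2) to these finitely many orders proves (C.3).

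Fix an even $m_1\ge2/(\alpha\eta)$ and put $\zeta=1/m_1$. Let $c>0$ be small in terms of $\alpha,D,\eta,m_1$. If $R\ge e^{c\lambda}\rho$, then (C.3) covers all of $\mathcal G$. So assume $R<e^{c\lambda}\rho$. With $g=h_\beta e^{-y}$ and $v=\log(k/\sqrt p)$,

$$T_m(g)/\rho=e^{(\lambda-1)/m-\beta y}+\sqrt{m/\lambda}\;e^{y/2-v/m}.\tag{C.4}$$

The definitions of $h_*$ and $g_*$ show that (C.1) applies whenever $3c\lambda\le y\le\eta(\lambda-1)-c\lambda/\alpha$. For small $c$ and large $\lambda$, this range contains $y_1=(\zeta-2c)\lambda/\beta$.

At $y_1$, the first term of (C.4) exceeds $e^{c\lambda}$ for every $m\le m_1$. By (C.1), some $m\ge m_1+2$ therefore has second term at most $e^{c\lambda}$. This forces $v/m\ge y_1/2-2c\lambda>0$. For small $c$ we conclude that

$$2\beta v\ge(m_1+2)(\zeta-2c-4\beta c)\lambda\ge(1+\zeta)\lambda.\tag{C.5}$$

Now let $1\le y\le\zeta\lambda/(8\beta)$. The interval from $(1+\zeta/4)\lambda/(\beta y)$ to $(1+\zeta/2)\lambda/(\beta y)$ has length at least two, so it contains an even $m$. For this $m$, (C.4) and (C.5) give

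$$\frac{T_m(g)}\rho\le\exp\Big(-\frac{\zeta\beta y}{4+\zeta}\Big)+\sqrt{2/\beta}\,\exp\Big(-\frac{\zeta y}{4+2\zeta}\Big).$$

These points of $\mathcal G$ contribute $O(\rho)$ in total. At most two points have $y<1$. The points with $y>\zeta\lambda/(8\beta)$ satisfy $Lg^\beta\le e^{-\zeta\lambda/8}R$ and are covered by (C.3). ∎

**Proof of Theorem 2.** Let $t(h_0)=Mh_0^\alpha$, and for $h>h_0$ let

$$t(h)=Mh^\alpha\wedge\min_{m\le\bar m}\{k^{-1/m}|d(h)|_m+\varsigma_m(h)\}.\tag{C.6}$$

We check the conditions of Lemma 3. Condition (a) follows from (2.1), (2.4) and Lemma 1(i). By Lemma 1(ii) and $\Gamma\preceq I$, the covariance matrix of $X(h)$ is at most $c_w^2\sigma(h)^2I$. Lemma 2 therefore applies with $k^{-1/m}z=c_w\varsigma_m(h)$. It gives (b), since $\sum_{m}\eta^m\le\eta$ for $\eta\le1/2$. Condition (c) follows from the Gaussian tail bound and $e^{-\lambda}\le k/p$. Hence the intervals are honest, and $\mathbb E|I_1|\lesssim r$.

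On $\Theta(\beta,L)$ we have $|d(h)|_m\le c_wp^{1/m}Lh^\beta$. Also $T_{\bar m}\le\sqrt e\,T_m$ for $m>\bar m$. To see this, use $(p/k)^{1/\bar m}\le\sqrt e$, and note that $\varsigma_m$ increases in $m$ when $k\ge\sqrt p$. Thus $t(h)\lesssim\psi(h)$ for $h>h_0$, and $r\lesssim S$. Lemma 5 and Theorem 1 complete the proof. ∎

## Appendix D: Proof of the phase diagram

**Proof of Theorem 3.** The condition $Mn^{-\alpha}\le\rho$ means that $h_\beta/N\ge1/n$. So (3.3) holds for large $p$ with $\eta=\nu/2$, and $\mathcal L\asymp R$.

The first two terms of (3.2) are at most $\rho$. The inner minimum equals $\rho$ at $h_\beta$ and is at most $\rho$ outside $[h_\beta/N,h_\beta]$. So only this interval matters. Let $\kappa'=\log k/\log p$ and $\nu'=\log N/\log p$. For $h=h_\beta p^{-y}$,

$$\frac{Mh^\alpha}\rho=p^{\alpha(\nu'-y)},\qquad\frac{\sqrt\lambda\,\sigma(h)}\rho=p^{y/2},$$

$$\frac{T_m(h)}\rho=p^{(1-\kappa')/m-\beta y}+\sqrt{\frac m\lambda}\;p^{y/2-(\kappa'-1/2)/m}.\tag{D.1}$$

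We have $\sqrt{m/\lambda}\ge p^{-o(1)}$ uniformly in $m$, and $\sqrt{m/\lambda}=p^{o(1)}$ for bounded $m$. Restricting the infimum in (3.5) to $m\le m_0$ changes it by $O(1/m_0)$, uniformly in $y$. Letting $m\to\infty$ shows that the infimum is at most $y/2$, so the entry $\sqrt\lambda\,\sigma(h)$ does not affect the exponent. This proves (3.5).

For (i), use $\sqrt m\,e^{x/m}\ge\sqrt{2x}$ with $x=\log(\sqrt p/k)\asymp\lambda$. Then $T(h)\gtrsim\sqrt\lambda\,\sigma(h)$, with a constant depending on $\kappa$. So $R\asymp\max_h\min\{Mh^\alpha,\sqrt\lambda\,\sigma(h)\}=\rho N^{\alpha/(2\alpha+1)}$.

For the other parts, put $u=(1-\kappa)/\beta$ and $v=2\kappa-1$. Both entries of the inner maximum in (3.5) are nonpositive exactly when $y\in J_m:=[u/m,v/m]$. We claim that

$$(0,\nu)\subset\bigcup_mJ_m\quad\Longleftrightarrow\quad\kappa\ge\kappa^*(\nu).\tag{D.2}$$

Note that $\kappa\ge\frac12+r\nu$ is equivalent to $v/(2r)\ge\nu$, and that $\kappa\ge\kappa_r$ is equivalent to $u/(2r)\le v/(2r+2)$.

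If both inequalities hold for some $r$, the second holds for every $r'\ge r$. Then $J_{2r'}\supset[v/(2r'+2),v/(2r')]$, and these intervals cover $(0,\nu]$.

Conversely, suppose that $(0,\nu)$ is covered. Then $v/2\ge\nu$. Let $r$ be the largest integer with $v/(2r)\ge\nu$. A point $y\in(v/(2r+2),\nu)$ can lie in $J_m$ only if $m\le2r$, so $y\ge u/(2r)$. Letting $y\downarrow v/(2r+2)$ gives $\kappa\ge\kappa_r$. This proves (D.2).

In case (ii), some $y\in(0,\nu)$ lies in no $J_m$. There the inner maximum is positive for every $m$ and tends to $y/2>0$. Hence $E>0$. Next, $\min\{\alpha(\nu-y),y/2\}$ attains its maximum $\alpha\nu/(2\alpha+1)$ only at $y_0=2\alpha\nu/(2\alpha+1)$. Since $\kappa>1/2$, the inner maximum at $y_0$ is below $y_0/2$ for large $m$. The function maximized in (3.5) is continuous, so $E<\alpha\nu/(2\alpha+1)$.

In case (iii), $\kappa'\ge\kappa^*(\nu')$ for large $p$. Define $u,v,J_m$ from $\kappa'$. The $J_m$ then cover $(0,\nu']$. For $1/\log p\le y\le\nu'$, the smallest even $m\ge u/y$ satisfies $y\in J_m$ and $m\le2+\lambda/\beta$. So (D.1) gives $T(h)\lesssim\rho$. For $y<1/\log p$ we have $\sqrt\lambda\,\sigma(h)\le\sqrt e\,\rho$. Thus $R\asymp\rho$. ∎

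## Appendix E: Proofs for unknown noise and unknown date

**Proof of Theorem 4.** The retained observations of a series are more than $B$ apart, so all retained observations are independent. Lemma 1 applies to each subsample. The bias bounds are unchanged, and the standard deviations are at most $s=c_w\sqrt G\,\sigma(h)\lesssim\sqrt\lambda\,\sigma(h)$.

The bias of $\hat\gamma_j^{(l)}(h)$ is $\Phi(u_l)$. Here $u_l$ is the midpoint between the two windows of subsample $l$, and

$$\Phi(u)=\sum_iw_i\{f_j(u+y_i)-f_j(u-y_i)\},\qquad y_i=(i-\tfrac12)G/n.$$

We have $|u_l-u_1|\le G/n$. If $\alpha\le1$, then $|\Phi(u_l)-\Phi(u_1)|\lesssim M(G/n)^\alpha$. If $\alpha>1$, the argument of Lemma 1 applied to $f_j'$ gives $|\Phi'|\lesssim M$.

Let $b(h)$ and $d(h)$ refer to the first subsample. The corresponding vectors of the other subsamples then differ from them, in each coordinate, by at most $\omega=CM(G/n)^{\alpha\wedge1}$. Note that $\bar m(p/k)^{1/2}\omega\lesssim\Delta$ and $Mh_0^\alpha\lesssim\Delta$.

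Set $t(h_0)=\Delta$, and define $t(h)$ by (C.6) with $\lambda^{3/2}\varsigma_m+\Delta$ in place of $\varsigma_m$. Condition (a) of Lemma 3 holds as before.

For (c), the median is within $Cs+\omega$ of $\gamma_j+b_j(h)$ unless at least $\bar m/2$ subsample estimates deviate from their means by more than $Cs$. By Chebyshev's inequality and independence, this has probability at most $(2/C)^{\bar m}$. That is at most $\eta k/p$ for large $C$.

For (b), we use the inequality

$$(y+x)^m-y^m\le2\zeta y^m+(2mx/\zeta)^m\qquad(x,y\ge0,\ 0<\zeta\le1).\tag{E.1}$$

It follows by considering $x\le\zeta y/m$ and $x>\zeta y/m$ separately. Put $W=|d(h)|_m^m$ and $z_1=8mp^{1/m}\omega$. With $\zeta=1/4$, (E.1) gives

$$|\mathbb EU_m-W|\le\sum_j\{(|d_j|+\omega)^m-|d_j|^m\}\le W/2+z_1^m.$$

Now take $\zeta=\zeta_0/m^2$ with $\zeta_0\in(0,1)$, and put $z_2=(2m/\zeta)^{1/2}p^{1/(2m)}s$. Independence and (E.1) give

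$$\operatorname{Var}U_m\le\sum_j\big[\{(|d_j|+\omega)^2+s^2\}^m-(|d_j|+\omega)^{2m}\big]\le2\zeta(2W+z_1^m)^2+z_2^{2m}.$$

Hence $\mathbb E|U_m|^{1/m}\lesssim|d|_m+z_1+z_2$. Chebyshev's inequality at the level $W/4+z_1^m+\zeta^{-1/2}z_2^m$ shows that, except with probability $129\zeta$,

$$U_m\ge W/4-2z_1^m-\zeta^{-1/2}z_2^m.$$

The exceptional probabilities sum over $m$ to at most $129\zeta_0$. For fixed $\zeta_0$, the factor $\zeta^{-1/(2m)}$ is bounded, and $k^{-1/m}(z_1+z_2)\lesssim\Delta+\lambda^{3/2}\varsigma_m(h)$ for $m\le\bar m$. This proves (b).

Lemma 3 gives honesty and $\mathbb E|I_1|\lesssim r$. On $\Theta(\beta,L)$ we have $t(g)\lesssim\lambda^{3/2}\psi(g)+\Delta$, and there are $O(\log n)$ bandwidths. Evaluate $r$ at the minimizer in $S$, or at the new $h_0$ if that is larger. This gives $r\lesssim\lambda^{3/2}S+\Delta\log n$, and Lemma 5 finishes the proof. ∎

**Proof of Corollary 1.** Let $2\omega$ denote the right-hand side of (3.6). With probability at least $1-a$, every coordinate of every scanned estimate is within $c_w\sqrt{2\log(2np/a)/Q}$ of its mean.

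If a candidate date is at distance $Q$ or more from $\tau$, the step in (1.1) is constant across its two windows. The estimate there has sup norm at most $\omega$. At $\tau$ the sup norm is at least $|\gamma|_\infty-\omega>\omega$. Hence $\mathbb P(\Omega)\ge1-a$.

On $\Omega$, the date $\tilde\tau$ is one of at most three deterministic multiples of $Q$, each within $3Q/2$ of $\tau$. For each of them the skipped stretch contains the break, and all windows lie inside the sample. The proof of Theorem 2 therefore applies with $h_0=Q/n$. It gives failure probability at most $a$. Evaluating $r$ at the minimizer in $S$, or at $Q/n$ if that is larger, gives expected length $\lesssim S+M(Q/n)^\alpha$. Sum these bounds over the three dates and apply Lemma 5. ∎
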